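# Short Proofs of Exact Guarantees for Menu-Based Budget-Feasible Procurement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learned procurement menus can overspend the buyer's budget. Chen et al. (NeurIPS 2026) repair them with a mixed-integer linear program (MILP) and prove that the result is individually rational (IR), dominant-strategy incentive compatible (DSIC), and budget feasible. We give a short, self-contained proof of their theorem, which consists of naming one affordable best response for each seller. For their MILP this takes one estimate, the safety-margin estimate of the original proof. We then remove that estimate as well, by replacing the MILP with an explicit recursion on the same menus, grid, and budget shares. For the recursion, the guarantees follow directly from the definition. It needs no margin and no solver, and it cuts every payment by no more than any MILP solution that only lowers payments.

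## 1 Introduction

In budget-constrained procurement, a buyer must elicit private costs from sellers while keeping the total payment within a fixed budget [2]. Menus settle the incentive part of this problem, since a seller who receives its favorite option from a menu it cannot influence has no reason to lie. They do not settle the budget, since the sellers choose separately.

BFMNet, due to Chen et al. [1], addresses this by adjusting the payments of learned menus with one MILP per seller. Their main result [1, Theorem 3] states that the adjusted mechanism is exactly IR, DSIC, and budget feasible on every instance. Its proof consists of three theorems and two lemmas [1, Appendix D]. For the budget, it establishes feasibility at grid profiles, shows that choices are stable near grid points, and compares the outcome at the actual bids with the outcome at the rounded bids.

Our starting point is that a seller is paid no more than the payment of *any* of its best responses. It is therefore enough to exhibit one best response within the seller's share of the budget. This also suggests how to build the transformation: price the options one at a time, so that an option exceeding the share never strictly beats all earlier options. The *first* best response is then affordable by construction. Our contributions are as follows:

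- We prove the theorem of Chen et al. for their mechanism, with no added assumption, no lemma, and no cited result (Theorem 1). Here the saving is one of organization, since the margin estimate is theirs.
- We introduce a closed-form transformation, the *payment sweep*, for which the same guarantees need no estimate (also Theorem 1). The margin, the passage from grid bids to continuous bids, and the MILP all disappear.
- We show that this simplification does not come from discarding the learned menus. The sweep gives the coordinatewise largest payments that respect the shares and do not exceed the learned ones (Theorem 2).

## 2 Related Work

**Budget-Feasible Mechanisms.** The model is due to Singer [2], whose work began a literature on worst-case approximation. We consider only the exact guarantees of [1], and we know of no other proof of them. We take from [1] the rounding of the other sellers' bids, the proportional budget shares, the lowest-payment tie-breaking rule, and the summation of shares to bound the total payment.

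**Automated Mechanism Design.** The link between menus and truthfulness is the taxation principle [3, 4]. Only its immediate direction is needed, and we argue it directly. Narasimhan and Parkes [5] learn agent-independent prices and then transform the mechanism to make it feasible on every profile. Hashimoto [6] gives a related construction of feasible, incentive-compatible mechanisms in large markets. GemNet [7] repairs learned menus using MILPs and safety margins, and [1] adapts this approach to procurement. Our recursion is in the spirit of the classical construction of payments from chains of incentive constraints [8], with each constraint waived when the payment fits within the share. We have not seen it used for menu repair.

## 3 Preliminaries

A buyer has a budget $B>0$ and faces sellers $i\in[n]$. The budget and the value profile are public, so we fix them and omit them from the notation. Seller $i$ has a private cost $c_i\in\mathcal C_i\subset\mathbb R_{\ge0}$ and submits a bid $b_i\in\mathcal C_i$. A mechanism assigns an allocation $x_i(\boldsymbol b)\in[0,1]$ and a payment $p_i(\boldsymbol b)\ge0$, giving the seller utility $u_i(c_i;\boldsymbol b)=p_i(\boldsymbol b)-c_ix_i(\boldsymbol b)$. Indivisible items are the case $x_i\in\{0,1\}$. We require the following for all sellers, costs, and bids:

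- **Individual Rationality (IR):** $u_i(c_i;(c_i,\boldsymbol b_{-i}))\ge0$.
- **Dominant-Strategy Incentive Compatibility (DSIC):** $u_i(c_i;(c_i,\boldsymbol b_{-i}))\ge u_i(c_i;\boldsymbol b)$.
- **Budget Feasibility:** $\sum_{i}p_i(\boldsymbol b)\le B$.

The buyer's valuation is arbitrary.

## 4 Budget Feasibility Through Affordable Best Responses

Section 4.1 recalls the framework of [1]. Section 4.2 defines the two transformations and states their guarantees. Section 4.3 compares them and is not needed for those guarantees.

### 4.1 Base Menus and Budget Shares

Each bid space has a finite uniform grid $\mathcal G_i\subset\mathcal C_i$ of step $\epsilon>0$. A fixed rule rounds every $t\in\mathcal C_i$ to a nearest grid point $\tilde t$, with $|t-\tilde t|\le\epsilon/2$.

Seller $i$'s *base menu* is an arbitrary function of $\tilde{\boldsymbol b}_{-i}$, such as the output of a neural network. It consists of options $(x^k,p^k)\in[0,1]\times\mathbb R$ for $0\le k<K$, where $(x^0,p^0)=(0,0)$. A *transformation* replaces the payments $p^k$ by payments $q^k$, keeping $q^0=0$. A *best response* at bid $t$ is an option maximizing $q^k-tx^k$. The mechanism gives seller $i$ a best response at $b_i$ with the lowest payment, breaking any remaining ties by a fixed rule.

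For a grid profile $\boldsymbol g$, let $P_i(\boldsymbol g)$ be the payment this rule selects from seller $i$'s base menu. Comparison with the zero option shows that $P_i(\boldsymbol g)\ge0$. Define the *shares*, called safety payments in [1], by $s_i(\boldsymbol g)=B\,P_i(\boldsymbol g)/\sum_jP_j(\boldsymbol g)$, with $0/0=0$. We use only that

$$
s_i(\boldsymbol g)\ge0,\qquad \sum_{i\in[n]} s_i(\boldsymbol g)\le B. \tag{1}
$$

When $i$ and $\boldsymbol b_{-i}$ are fixed, write $s(t)=s_i(\tilde t,\tilde{\boldsymbol b}_{-i})$ for $t\in\mathcal C_i$. Both transformations below take as input the base menu and the whole function $s(\cdot)$. Neither input depends on $b_i$.

### 4.2 Menu Transformations and Their Guarantees

**The MILP.** In terms of the new payments, the program of [1, Eq. (9)] minimizes $\sum_k|p^k-q^k|$ subject to $q^0=0$ and, for all $g\in\mathcal G_i$ and all $k$,

$$
\begin{gathered}
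z_g^k\in\{0,1\},\qquad \textstyle\sum_j z_g^j=1,\qquad q^k\le s(g)+(1-z_g^k)\Gamma,\\
q^k-gx^k+(1-z_g^k)\,\epsilon/2\;\le\; U_g\;\le\; q^k-gx^k+(1-z_g^k)\Gamma .
\end{gathered}
$$

Here $\Gamma$ is a large constant. At each grid point $g$, the *marked* option $h$, namely the one with $z_g^h=1$, therefore satisfies

$$
q^h\le s(g),\qquad (q^h-gx^h)-(q^k-gx^k)\ge\epsilon/2\quad\text{for all }k\ne h. \tag{2}
$$

The program is feasible: mark option $0$ everywhere, and take $U_g=0$ and $q^k=-\epsilon/2$ for $k\ge1$. As in [1], the solution is selected without reference to $b_i$. We allow any feasible solution, which also covers the outputs of the accelerated variants in [1, Section 4.4].

**The payment sweep.** Set $\hat q^0=0$ and, for $k=1,\dots,K-1$ in turn,

$$
\hat q^k=\min\Big\{p^k,\ \inf_{t\in\mathcal C_i}\max\{s(t),\,r^k(t)\}\Big\},
\qquad\text{where}\quad r^k(t)=tx^k+\max_{j<k}\,(\hat q^j-tx^j). \tag{3}
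$$

Thus $r^k(t)$ is the payment at which option $k$ ties with the best earlier option at bid $t$. The infimum is finite because $s\ge0$.

**Theorem 1 (Economic Guarantees).** *For arbitrary base menus, the mechanism obtained from either transformation makes nonnegative payments and satisfies exact IR, DSIC, and budget feasibility on every instance.*

The MILP case is [1, Theorem 3]. The affordable best response is the marked option for the MILP and the first best response for the sweep. Appendix A gives the complete proof.

### 4.3 Efficiency and Payment Retention

From now on, order the options so that $0=x^0\le x^1\le\dots\le x^{K-1}$. Then $r^k$ is continuous and nondecreasing. The function $s$ is constant on the set of bids that round to $g$. Writing $\ell_g$ for the infimum of that set, (3) becomes

$$
\hat q^k=\min\Big\{p^k,\ \min_{g\in\mathcal G_i}\max\{s(g),\,r^k(\ell_g)\}\Big\}. \tag{4}
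$$

Given the shares and the ordering, this takes $O(K|\mathcal G_i|)$ arithmetic operations, by maintaining one running maximum per grid point.

Call a payment vector $q$ with $q^0=0$ *safe* if at every $t\in\mathcal C_i$ some best response has payment at most $s(t)$. The proof of Theorem 1 shows that $\hat q$ and all feasible MILP solutions are safe.

**Theorem 2 (Payment Retention).** *Let $q$ be safe, and let $\delta=\max_k(q^k-p^k)\ge0$. Then*

$$
q^k-\delta\le\hat q^k\le p^k\qquad\text{for every }k.
$$

*In particular, $\hat q$ is the coordinatewise largest safe vector not exceeding $p$. Moreover, for every feasible MILP solution $q$, each cut $p^k-\hat q^k$ is at most the objective value $\sum_j|p^j-q^j|$.*

So the sweep leaves a safe base menu unchanged. It also dominates every MILP solution with $q\le p$, a restriction that [1] imposes in its IR-Screening step. For indivisible items, each menu is a single offer, and raising an offer cannot turn acceptance into refusal. Every seller who trades under such a solution then also trades under the sweep, so a buyer with a monotone valuation does at least as well on every instance.

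The margin in (2) also restricts which menus the MILP can produce.

**Proposition 3 (Effect of the Margin).** *If a feasible MILP solution marks different options $h$ and $h'$ at consecutive grid points $g$ and $g+\epsilon$, then $x^h=1$ and $x^{h'}=0$. Hence the marked option changes at most once along the grid.*

Both statements are proved in Appendix B.

## 5 Examples

**The MILP needs its margin.** Take $n=2$, $B=1$, $\mathcal C_i=[0,1]$, and $\mathcal G_i=\{0,1\}$. Replace the margin $\epsilon/2=1/2$ by any $m\in[0,1/2)$, and choose $\pi\in(1/2,1-m)$. Offer each seller $1/2$ for its whole item if the other bid rounds to $0$, and $\pi$ otherwise.

At every grid profile, the selected options fit within their shares and lead by at least $m$. The weakened MILP therefore changes nothing. Yet if both bids lie in $(1/2,\pi)$, the buyer pays $2\pi>B$. Any proof for the MILP must thus use the value of its margin.

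**The sweep keeps fractional trades.** Take $n=1$, $B=1$, $\mathcal C_1=[0,1]$, $\mathcal G_1=\{0,\frac12,1\}$, and the base menu $(0,0),(\frac12,\frac38),(1,\frac12)$. The three grid bids select allocations $1,\frac12,0$. Their shares are $1,1,0$, and the values of $\ell_g$ are $0,\frac14,\frac34$.

Formula (4) returns the menu unchanged. The MILP must mark the zero option at $g=1$, by (2). By Proposition 3, it then cannot mark the half-unit option anywhere.

## 6 Discussion and Future Work

The guarantees of BFMNet rest on each seller having one best response within its share. The MILP secures this through a margin, and the sweep secures it by definition.

**Limitations.** For the unmodified MILP, our proof shortens an argument that was already elementary and keeps its central estimate. The estimate-free proof applies to the sweep, which is a different transformation of the same menus. Theorem 2 compares payments and does not rank the buyer's utility for divisible items. Proposition 3 concerns exact solutions, whereas numerical solvers work with tolerances. We ran no experiments.

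**Future Work.** The proof for the sweep uses neither linear costs nor one-dimensional bids. It holds verbatim for any type space and any rounding map, with $tx^k$ replaced by a nonnegative cost $c_i(t,x^k)$ that vanishes on the zero option. The guarantees therefore extend to the multi-item sellers raised in [1, Section 6]. Formula (4) and Theorem 2 do use one dimension. Evaluating (3) quickly and choosing a good order of options for multi-item menus remain to be studied.

## A Economic Guarantees

*Proof of Theorem 1.* Seller $i$'s transformed menu does not depend on $b_i$, and a truthful bid obtains its best option. This is DSIC. Comparison with the option $(0,0)$ gives $p_i(\boldsymbol b)\ge b_ix_i(\boldsymbol b)\ge0$, which yields IR and nonnegative payments.

For the budget, put $t=b_i$. Since the seller receives a cheapest best response, by (1) it suffices to name a best response $h$ at $t$ with payment at most $s(t)=s_i(\tilde{\boldsymbol b})$.

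*MILP.* Take the option $h$ marked at $\tilde t$. By (2), $q^h\le s(t)$, and at bid $t$ it leads any other option $k$ by at least
$$
\epsilon/2-(t-\tilde t)(x^h-x^k)\ge0,
$$
because $|t-\tilde t|\le\epsilon/2$ and $|x^h-x^k|\le1$.

*Sweep.* Take the best response $h$ of least index. If $h=0$, its payment is $0\le s(t)$. Otherwise it strictly beats all earlier options, so $\hat q^h>r^h(t)$. Since $\hat q^h\le\max\{s(t),r^h(t)\}$ by (3), we get $\hat q^h\le s(t)$. □

## B Comparison of the Transformations

*Proof of Theorem 2.* We have $\delta\ge q^0-p^0=0$, and $\hat q\le p$ by (3). We show $q^k-\delta\le\hat q^k$ by induction on $k$. The case $k=0$ is $-\delta\le0$.

Let $k\ge1$ and $t\in\mathcal C_i$. Since $q$ is safe, it has a best response $h$ at $t$ with $q^h\le s(t)$. In particular,
$$
q^k\le q^h+t(x^k-x^h).
$$

- If $h\ge k$, then $x^h\ge x^k$ and $t\ge0$ give $q^k-\delta\le q^h\le s(t)$.
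- If $h<k$, the induction hypothesis gives $q^k-\delta\le\hat q^h+t(x^k-x^h)\le r^k(t)$.

Thus $q^k-\delta\le\max\{s(t),r^k(t)\}$ for every $t$. Also $q^k-\delta\le p^k$ by the definition of $\delta$, so (3) completes the induction.

If $q\le p$, then $\delta=0$, which gives maximality. Finally, choose $j$ with $\delta=q^j-p^j$. Then
$$
p^k-\hat q^k\le(p^k-q^k)+(q^j-p^j).
$$
The right side is $0$ if $j=k$. Otherwise it is bounded by the sum of two distinct terms of the objective. □

*Proof of Proposition 3.* By (2),
$$
q^h-q^{h'}-g(x^h-x^{h'})\ge\epsilon/2,\qquad q^{h'}-q^h+(g+\epsilon)(x^h-x^{h'})\ge\epsilon/2 .
$$
Adding gives $x^h-x^{h'}\ge1$, so $x^h=1$ and $x^{h'}=0$. A further change of the marked option would require $x^{h'}=1$, which is impossible. □
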